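# Nearly Optimal Two-Step Algorithms for Convex Optimization with Variable-Dependent Reevaluation Costs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the minimization of a convex function over a box in $\mathbb R^N$ when the cost of an evaluation (a value and a full subgradient) depends on which variables have changed since the previous one. Only evaluations are charged. For any monotone subadditive cost, let $\gamma_k$ be the least cost of a move that leaves fewer than $k$ variables unchanged. We prove that the optimal worst-case cost of reaching a relative accuracy $\epsilon$, polynomially small in $N$, is $\max_k k\gamma_k\cdot\log(1/\epsilon)$, up to a factor $O(\log^4N)$. The upper bound is deterministic, and the lower bound allows randomization.

For $n$ expensive and $m$ cheap variables, we obtain a two-step algorithm that changes the expensive variables $O(n\log N\log(1/\epsilon))$ times and makes $O((n+m)\log N\log(1/\epsilon))$ evaluations in all. At polynomially small accuracies, both counts are optimal up to the factor $\log N$, while deterministic elimination of the cheap variables requires $\Omega(nm\log(1/\epsilon))$ evaluations.

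**Keywords.** Two-step algorithms, expensive function evaluations, variable elimination, cutting planes, inscribed ellipsoids, oracle complexity.

**AMS subject classifications.** 90C25, 90C60, 68Q25

## 1 Introduction

When an objective function is computed by simulation, its variables are seldom equally expensive to change. Some require a new simulation, while others enter only a calculation made from stored results. Conn, Vicente, and Visweswariah [3] exploit this by following each step in all the variables with a second step in the cheap ones. They show that trust-region convergence theory accommodates such steps, and they report savings in circuit optimization. They also point to an alternative, the elimination of the cheap variables in the manner of Golub and Pereyra [8]. Their analysis leaves open how much second steps can save, and whether they can outperform elimination. We answer both questions for convex problems, up to logarithmic factors.

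Consider the problem

$$\text{minimize } f(y)\quad\text{subject to } y\in Y=[-1,1]^N, \tag{1}$$

where $f:\mathbb R^N\to\mathbb R$ is convex and possibly nonsmooth. For $0<\epsilon\le 1/2$, a point $y\in Y$ is an *$\epsilon$-solution* if

$$f(y)-\min_Yf\le\epsilon\,(\max_Yf-\min_Yf).$$

An *evaluation* at $y\in Y$ returns $f(y)$ and a subgradient with respect to all the variables. An algorithm makes evaluations adaptively and returns one of the evaluated points.

If $I$ is the set of variables changed since the previous evaluation, the new evaluation costs $C(I)$. The first one costs $C(\{1,\dots,N\})$. We assume that $C$ is known, monotone, and subadditive:

$$C(\emptyset)=0,\qquad C(I)\le C(I\cup I')\le C(I)+C(I'). \tag{2}$$

Other computation is not charged. Define

$$\gamma_k=\min\{C(I):|I|>N-k\},\qquad \Gamma=\max_{1\le k\le N}k\gamma_k .$$

Throughout, implied constants are absolute, $\log N$ stands for $\ln(2N)$, and $\epsilon_0>0$ is a sufficiently small absolute constant.

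**Theorem 1.1** *Let $C$ satisfy (2).*

*(a) A deterministic algorithm finds an $\epsilon$-solution of every convex problem (1) at cost $O(\Gamma\log^4N\,\ln(1/\epsilon))$.*

*(b) Let $\epsilon\le\epsilon_0N^{-20}$. Any randomized algorithm that finds an $\epsilon$-solution of every convex problem (1) with probability at least $1/2$ has expected cost $\Omega(\Gamma\ln(1/\epsilon))$ on some such problem.*

When all evaluations cost the same, $\Gamma$ is proportional to $N$, in agreement with the classical complexity $\Theta(N\ln(1/\epsilon))$ of Nemirovski and Yudin [14].

Part (a) rests on the following fact. For any ordering of the variables, problem (1) can be solved in a single run in which, *for every $k$ simultaneously*, the first $k$ variables change only $O(k\log^3N\ln(1/\epsilon))$ times. At high accuracy, this is within logarithmic factors of what would be needed if the other variables were absent.

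Suppose in particular that $y=(x,u)$, with $x\in\mathbb R^n$ expensive and $u\in\mathbb R^m$ cheap. We prove the following worst-case counts, where the lower bounds assume $\epsilon\le\epsilon_0^2N^{-40}$.

| Strategy | Changes of $x$ | Evaluations |
|---|---|---|
| Change $x$ at every evaluation | $\Omega(N\ln\frac1\epsilon)$ | $\Omega(N\ln\frac1\epsilon)$ |
| Eliminate $u$ (deterministic) | $\Omega(n\ln\frac1\epsilon)$ | $\Omega(nm\ln\frac1\epsilon)$ |
| Any algorithm | $\Omega(n\ln\frac1\epsilon)$ | $\Omega(N\ln\frac1\epsilon)$ |
| Two-step Algorithm 2.1 | $O(n\log N\ln\frac1\epsilon)$ | $O(N\log N\ln\frac1\epsilon)$ |

The two budgets in the last row are in the ratio $N/n$. For large $n$, this is far too few cheap evaluations per value of $x$ to minimize over $u$.

The closest earlier results separate complexities under additional structure. Lan's gradient sliding [11] does so for composite objectives. Kovalev, Gasnikov, and Malinovsky [10] obtain optimal separate counts for two blocks of a smooth, strongly convex function. Gladin, Alkousa, and Gasnikov [7] nest a fast gradient method inside a cutting-plane method, so that the two complexities multiply. Fomin and Gasnikov [5] avoid accurate inner solves for saddle-point problems with a low-dimensional block.

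For nonsmooth problems at high accuracy, Dong et al. [4] and Ghadiri et al. [6] treat sums whose terms have separate oracles. They bound the total, or weighted total, number of calls in terms of the dimensions of the terms. Those bounds do not distinguish among the arguments of a single term, which is the issue here. Costs that depend on the changed variables appear in Bayesian optimization [13]. To our knowledge, the last row of the table was not previously known for general convex functions, nor was a characterization for general costs.

Section 2 describes the algorithm, and Section 3 proves the upper bounds. The lower bounds are in Section 4. Section 5 computes $\Gamma$ for several applications, and Section 6 discusses what remains open.

## 2 Two-step cutting-plane algorithms

We start from the method of inscribed ellipsoids of Tarasov, Khachiyan, and Erlikh [15]. It keeps a list of inequalities

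$$s_\ell(y)=b_\ell-a_\ell^\top y\ge0$$

and evaluates $f$ at the center of the largest ellipsoid $\{c+Tz:\|z\|\le1\}$ that satisfies them. Unmarked norms are Euclidean for vectors and spectral for matrices. We may take $T$ lower triangular with positive diagonal. The ellipsoid then maximizes $\sum_i\ln T_{ii}$ subject to $\|T^\top a_\ell\|\le s_\ell(c)$. In general, every coordinate of its center moves at every iteration.

Divide the variables into $J$ consecutive blocks, with the most expensive first. Empty blocks are allowed. Choose block weights $\omega_1\ge\dots\ge\omega_J=1$, let $w_i$ be the weight of the block containing variable $i$, and set

$$W=\operatorname{diag}(w_1,\dots,w_N),\qquad \Lambda=\sum_{i=1}^Nw_i,\qquad \kappa=\frac1{\ln(8\Lambda)},\qquad p=1-\kappa .$$

Note that $1/2<p<1$. Our subproblem is

$$\begin{aligned}\text{maximize}\quad&F(T)=\sum_{i=1}^Nw_i\ln T_{ii}\\ \text{subject to}\quad&s_\ell(c)\ge0,\quad\|T^\top a_\ell\|\le s_\ell(c)^p\quad\text{for all }\ell,\end{aligned} \tag{3}$$

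over $c\in\mathbb R^N$ and lower triangular $T$ with positive diagonal. This is a convex program that requires no evaluation of $f$. We assume that it is solved exactly.

The weights and the exponent $p$ together ensure that the ellipsoid cannot move appreciably in the expensive variables without a large decrease in $F$. The algorithm exploits this by keeping the leading blocks of its trial point for as long as they remain nearly central.

**Algorithm 2.1 (Cutting planes with delayed updates)**

1. Start the list with the $2N$ inequalities $1\pm y_i\ge0$. Set $t=0$, $y_0=c_0=0$, and $T_0=I$.

2. If $y_t\in Y$, evaluate $f$ there, let $g_t$ be the subgradient, and stop if $g_t=0$. If $y_t\notin Y$, make no evaluation and set $g_t=\operatorname{sign}((y_t)_i)\,e_i$ for some $i$ with $|(y_t)_i|>1$.

3. Append the inequality given by $a=g_t/\|T_t^\top g_t\|$ and $b=a^\top y_t$.

4. If (3) is infeasible, or its optimal value is less than $-\Lambda\ln(3/\epsilon)$, stop. Otherwise let $(c_{t+1},T_{t+1})$ be a solution.

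5. Compute $z=T_{t+1}^{-1}(y_t-c_{t+1})$. Let $j_{t+1}$ be the index of the first block of $z$ whose norm exceeds $1/(4\sqrt J)$, or $J$ if there is none. Replace blocks $j_{t+1},\dots,J$ of $z$ by zero and set $y_{t+1}=c_{t+1}+T_{t+1}z$.

6. Replace $t$ by $t+1$ and return to Step 2.

On stopping, the algorithm returns the best evaluated point.

The initial inequalities force $c\in Y$ and bound the norm of each row of $T$ by one. Hence (3) has a solution whenever it is feasible, and $(c_0,T_0)$ solves the initial subproblem, with value zero.

Because $T_{t+1}$ is lower triangular, Step 5 leaves the blocks of $y_t$ before $j_{t+1}$ unchanged. It also guarantees

$$\|T_t^{-1}(y_t-c_t)\|\le\tfrac14\quad\text{for all }t. \tag{4}$$

For $J=2$, an iteration with $j_t=1$ is a first step, in all the variables, and one with $j_t=2$ is a second step, in the cheap variables. Unlike the second steps of [3], these need not decrease $f$.

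Two ingredients have precedents. Delayed updates are charged to a log-determinant in the rarely switching bandit algorithm of [1]. Perturbing an exponent by a reciprocal logarithm is similar in spirit to the use of Lewis weights in place of the John ellipsoid by Lee and Sidford [12].

## 3 Global convergence and complexity

Let $K_t$ be the polytope defined by the list after $t$ inequalities have been appended, and write $F_t=F(T_t)$. The sequence $\{F_t\}$ is nonincreasing.

Fix a solution $(c,T)$ of (3). Since $T$ is nonsingular, all the slacks $s_\ell(c)$ are positive. We describe any other pair $(c',T')$ by

$$d=T^{-1}(c'-c),\qquad R=T^{-1}T' . \tag{5}$$

The matrix $R$ is lower triangular with positive diagonal, and $F(T')=F(T)+F(R)$. For each active constraint, that is, each $\ell$ with $\|T^\top a_\ell\|=s_\ell(c)^p$, put

$$v_\ell=\frac{T^\top a_\ell}{\|T^\top a_\ell\|},\qquad \tau_\ell=\frac{s_\ell(c')}{s_\ell(c)} .$$

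Then

$$v_\ell^\top d=s_\ell(c)^\kappa(1-\tau_\ell), \tag{6}$$

and the constraint on $(c',T')$ reads $\|R^\top v_\ell\|\le\tau_\ell^p$. Sums over $\ell$ below run over the active constraints.

We first record a weighted form of John's optimality conditions [9].

**Proposition 3.1** *There are multipliers $\lambda_\ell\ge0$ such that*

$$\sum_\ell\lambda_\ell v_\ell v_\ell^\top=W,\qquad\sum_\ell\lambda_\ell=\Lambda,\qquad\sum_\ell\lambda_\ell(\tau_\ell-1)=0\quad\text{for every }c'. \tag{7}$$

**Proof:** Problem (3) is convex, it is differentiable near $(c,T)$, and $(c,T/2)$ is strictly feasible. Hence there are $\lambda_\ell\ge0$ for which

$$F(R)-\sum_\ell\lambda_\ell\big(\|R^\top v_\ell\|-\tau_\ell^p\big)$$

is stationary at $(d,R)=(0,I)$. Differentiation in $R$ shows that $W$ and $\sum_\ell\lambda_\ell v_\ell v_\ell^\top$ agree on and below the diagonal. Both are symmetric, so they are equal. Taking traces gives the second identity. Differentiation in $d$ shows that the affine function $\sum_\ell\lambda_\ell\tau_\ell$ is constant, which gives the third. □

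The normalization in Step 3 keeps the slacks polynomially bounded. This is why $\kappa$ can be chosen independently of $\epsilon$.

**Proposition 3.2** *Every inequality defining $K_t$ satisfies $s_\ell(y)\le8\Lambda$, and hence $s_\ell(y)^\kappa\le3$, for all $y\in K_t$.*

**Proof:** The claim is clear for $t=0$. Assume it for $t$, and apply (5)–(7) with $(c,T)=(c_t,T_t)$ and $c'=y\in K_t$. Since $\tau_\ell\ge0$,

$$\sum_\ell\lambda_\ell|1-\tau_\ell|\le\sum_\ell\lambda_\ell(1+\tau_\ell)=2\Lambda .$$

As $c_t\in K_t$, the induction hypothesis and (6) give

$$\|d\|^2\le d^\top Wd=\sum_\ell\lambda_\ell(v_\ell^\top d)^2\le3\|d\|\sum_\ell\lambda_\ell|1-\tau_\ell|\le6\Lambda\|d\| .$$

The new inequality has $\|T_t^\top a\|=1$. By (4), its slack at $y$ is

$$a^\top(y_t-y)\le\|T_t^{-1}(y_t-y)\|\le\tfrac14+6\Lambda\le8\Lambda .$$

Since $K_{t+1}\subseteq K_t$, the induction is complete. □

The next estimate is the core of the analysis. A subscript $[k]$ denotes the first $k$ components of a vector, or the leading $k\times k$ submatrix of a matrix.

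**Proposition 3.3** *Let $(c,T)=(c_t,T_t)$, and let $(c',T')$ be feasible for the same subproblem. If $1\le k\le N$, $0<\beta\le1$, and*

$$\delta:=F(T)-F(T')\le\frac{\kappa\beta^2w_k}{432},$$

*then $\|d_{[k]}\|\le\beta$ and $\|R_{[k]}-I\|\le\beta$.*

**Proof:** Define

$$G(\tau)=1+p(\tau-1)-\tau^p,\qquad\psi(r)=\min\{r^2,|r|\}.$$

We have $G(1)=G'(1)=0$ and $G''(\tau)=p\kappa\tau^{p-2}\ge\kappa/6$ on $(0,2]$. For $\tau\ge2$, convexity gives $G(\tau)\ge(\tau-1)G(2)$. Therefore

$$G(\tau)\ge\frac{\kappa}{12}\,\psi(\tau-1)\quad\text{for all }\tau\ge0 .$$

Let $h_\ell=\tau_\ell^p-v_\ell^\top Rv_\ell$, which is nonnegative by feasibility. From $-\ln r\ge1-r$ and (7),

$$\delta\ge\Lambda-\operatorname{tr}(WR)=\sum_\ell\lambda_\ell(1-v_\ell^\top Rv_\ell)=\sum_\ell\lambda_\ell\big(G(\tau_\ell)+h_\ell\big).$$

With $\eta=\beta/6$, it follows that

$$\sum_\ell\lambda_\ell\big(\psi(\tau_\ell-1)+h_\ell\big)\le\frac{12\delta}{\kappa}\le\eta^2w_k . \tag{8}$$

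Let $\xi$ be a unit vector supported on the first $k$ coordinates, and put

$$\theta=\eta w_kW^{-1}\xi,\qquad\alpha_\ell=|v_\ell^\top\theta| .$$

Since $w_i\ge w_k$ for $i\le k$, we have $\alpha_\ell\le\eta\le1$. Moreover, by (7),

$$\sum_\ell\lambda_\ell\alpha_\ell^2=\theta^\top W\theta\le\eta^2w_k,\qquad \eta w_k\,\xi=\sum_\ell\lambda_\ell(v_\ell^\top\theta)\,v_\ell . \tag{9}$$

We also use the inequality $\alpha|r|\le\alpha^2+\psi(r)$, valid for $0\le\alpha\le1$.

For the center, (6), Proposition 3.2, (8), and (9) give

$$\eta w_k|\xi^\top d|\le3\sum_\ell\lambda_\ell\alpha_\ell|\tau_\ell-1|\le6\eta^2w_k .$$

As $\xi$ is arbitrary, $\|d_{[k]}\|\le6\eta=\beta$.

For the shape, let $D=R-I$. Then

$$\|D^\top v_\ell\|^2\le\tau_\ell^{2p}-2(\tau_\ell^p-h_\ell)+1=(\tau_\ell^p-1)^2+2h_\ell\le(\tau_\ell-1)^2+2h_\ell .$$

Using $\alpha\sqrt{2h}\le\alpha^2+h$ together with (8) and (9), we obtain

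$$\eta w_k\|D^\top\xi\|\le\sum_\ell\lambda_\ell\alpha_\ell\big(|\tau_\ell-1|+\sqrt{2h_\ell}\big)\le3\eta^2w_k .$$

Thus $\|D_{[k]}\|\le3\eta\le\beta$. □

We can now count the steps of each kind.

**Theorem 3.1** *For every convex $f$, Algorithm 2.1 stops and returns an $\epsilon$-solution of (1). For each $j$, the number of indices $t\ge1$ with $j_t=j$ is at most*

$$\frac{2^{15}J\Lambda}{\omega_j}\,\ln(8\Lambda)\,\ln\frac3\epsilon . \tag{10}$$

**Proof:** We first show that every completed iteration decreases $F$ by more than $2^{-15}\kappa$. Suppose not, and let $d$ and $R$ describe $(c_{t+1},T_{t+1})$ relative to $(c_t,T_t)$. Since $432\cdot64<2^{15}$, Proposition 3.3 applies with $k=N$ and $\beta=1/8$.

Let $a$ be the vector appended in Step 3, and let $v=T_t^\top a$, a unit vector. By (4), the new slack at $c_{t+1}$ is

$$v^\top\big(T_t^{-1}(y_t-c_t)-d\big)\le\tfrac38 .$$

The new constraint then requires

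$$\tfrac78\le\|R^\top v\|\le(\tfrac38)^p\le(\tfrac38)^{1/2},$$

which is false. All values $F_t$ lie in $[-\Lambda\ln(3/\epsilon),0]$, so the algorithm stops and (10) holds for $j=J$.

Now suppose $j_t=j<J$, and let $k$ be the last index in block $j$. Let $t'$ be the largest index with $1\le t'<t$ and $j_{t'}\le j$, or zero if there is none. Then $y_{t'}$ and $y_{t-1}$ agree in their first $k$ components. Set

$$z'=\big(T_{t'}^{-1}(y_{t'}-c_{t'})\big)_{[k]},\qquad z=\big(T_t^{-1}(y_{t-1}-c_t)\big)_{[k]} .$$

Block $j$ of $z'$ is zero, and $\|z'\|\le1/4$. If $d$ and $R$ describe $(c_t,T_t)$ relative to $(c_{t'},T_{t'})$, triangularity gives

$$R_{[k]}z=z'-d_{[k]} .$$

Assume that $F_{t'}-F_t\le2^{-15}\kappa\omega_j/J$. Proposition 3.3, with $\beta=1/(8\sqrt J)$, yields

$$\|z\|\le\frac{1/4+\beta}{1-\beta}\le1,\qquad\|z-z'\|\le\beta+\beta\|z\|\le\frac1{4\sqrt J}.$$

Block $j$ of $z$ then has norm at most $1/(4\sqrt J)$, contradicting $j_t=j$. Hence

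$$F_{t'}-F_t>2^{-15}\kappa\omega_j/J .$$

For fixed $j$, the intervals $(t',t]$ are disjoint. Summing these decreases proves (10).

It remains to prove accuracy. Let $y_*$ solve (1). By convexity, $(1-\epsilon)y_*+\epsilon Y$ consists of $\epsilon$-solutions. This set contains the ball of radius $\epsilon$ about $\bar c=(1-\epsilon)y_*$.

Suppose no evaluated point is an $\epsilon$-solution. Then no $g_t$ vanishes. Every inequality on the final list holds on the ball, either by the subgradient inequality or because it holds on $Y$. Thus $s_\ell(\bar c)\ge\epsilon\|a_\ell\|$, and Proposition 3.2 gives

$$\tfrac\epsilon3\|a_\ell\|\le\tfrac13s_\ell(\bar c)\le s_\ell(\bar c)^p .$$

So $(\bar c,\frac\epsilon3I)$ is feasible for the final subproblem, with value $-\Lambda\ln(3/\epsilon)$. This contradicts the stopping test. □

**Corollary 3.1** *Let $y=(x,u)\in\mathbb R^n\times\mathbb R^m$. With these two blocks and weights $N/n$ and $1$, Algorithm 2.1 changes $x$ at most $O(n\log N\ln(1/\epsilon))$ times and makes $O(N\log N\ln(1/\epsilon))$ evaluations.*

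**Proof:** Apply (10) with $J=2$ and $\Lambda=N+m\le2N$. □

**Corollary 3.2** *There is a choice of blocks and weights, depending only on $N$, such that for every $k$ the vector of the first $k$ variables changes $O(k\log^3N\ln(1/\epsilon))$ times.*

**Proof:** Let $J=\lfloor\log_2N\rfloor+1$. Let block $j$ contain the variables $i$ with $2^{j-1}\le i<2^j$, and take $\omega_j=2^{J-j}$. Then $\Lambda\le J2^J$, so (10) is

$$O\big(2^j\log^3N\,\ln(1/\epsilon)\big). \tag{11}$$

Sum this over the $j$ with $2^{j-1}\le k$. □

A general cost need not suggest any ordering of the variables, but a suitable one can always be constructed.

**Proof of Theorem 1.1(a):** For each $k$, choose a set $H_k$ of fewer than $k$ variables whose complement costs $\gamma_k$. In particular, $H_1=\emptyset$. With $J=\lfloor\log_2N\rfloor+1$, define

$$P_0=\emptyset,\qquad P_j=H_2\cup H_4\cup\dots\cup H_{2^j}\quad(1\le j<J),\qquad P_J=\{1,\dots,N\}.$$

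Renumber the variables so that block $j$ is $P_j\setminus P_{j-1}$, and take $\omega_j=2^{J-j}$. Block $j$ has fewer than $2^j$ variables. Hence $\Lambda\le J2^J$, and (11) holds again.

A step with $j_t=j$ leaves the variables in $P_{j-1}\supseteq H_{2^{j-1}}$ unchanged, so it costs at most $\gamma_{2^{j-1}}$. By (2), skipping the trial points outside $Y$ cannot increase the total cost. That total is therefore at most

$$\gamma_1+O\big(\log^3N\ln(1/\epsilon)\big)\sum_{j=1}^J2^j\gamma_{2^{j-1}} .$$

Finally, $\gamma_1\le\Gamma$ and the sum is at most $2J\Gamma$. □

## 4 Lower bounds

In this section an evaluation returns the subgradient of least norm, so its result depends only on $f$ near the evaluated point.

The idea is to hide a hard problem in a subspace along which no appreciable move can keep $k$ variables fixed. A standard net argument supplies the subspace.

**Proposition 4.1** *For $1\le k\le N$, there is a subspace $E\subseteq\mathbb R^N$ of dimension $\nu\ge k/3$ such that*

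$$\max_{i\in H}|v_i|\ge\frac{\|v\|}{16N^5}\quad\text{for all }v\in E\text{ and all index sets }H\text{ of size }k.$$

**Proof:** For $k=1$, take the span of $(1,\dots,1)$. Otherwise let $\nu=\lfloor k/2\rfloor$, and let $B$ be an $N\times\nu$ matrix with independent entries uniform on $[-1,1]$. A unit vector $\xi\in\mathbb R^\nu$ has a component of magnitude at least $N^{-1/2}$, so $\Pr(|(B\xi)_i|\le r)\le r\sqrt N$.

Put $\mu=1/(16N^4)$, and take a $\mu$-net of the unit sphere with at most $(3/\mu)^\nu$ points. The probability that some net point satisfies $|(B\xi)_i|\le2\mu\sqrt N$ in $k$ rows is at most

$$(3/\mu)^{k/2}N^k(2\mu N)^k=(\sqrt3/2)^k<1 .$$

Fix a matrix $B$ for which this does not happen. Its rows have norm at most $\sqrt N$, so

$$\max_{i\in H}|(B\xi)_i|\ge\mu\sqrt N$$

for every unit $\xi$ and every $H$ of size $k$. In particular, $B$ is injective. Since $\|B\xi\|\le N$, its range has the required property. □

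The next construction uses nested random signs, as in the lower bounds of Nemirovski and Yudin [14] and of Braun, Guzmán, and Pokutta [2]. The latter also perturb their functions randomly to remove ties. Here the function must remain hard when an entire small ball is revealed at once, because very short moves may be cheap.

**Proposition 4.2** *Let $1\le k\le N$ and $\epsilon\le\epsilon_0N^{-20}$. There are an integer $M=\Theta(k\ln(1/\epsilon))$ and a random convex function $f$, with $\min_Yf=0$ and $\max_Yf\le1$, such that the following holds for any algorithm with probability at least $11/16$. If the algorithm evaluates a point where $f\le\epsilon$, then its evaluations up to and including the first such point contain a subsequence of $M+1$ points, in which consecutive points agree in fewer than $k$ coordinates.*

**Proof:** Take $E$ and $\nu$ from the proof of Proposition 4.1, so that $k/3\le\nu\le k$. Set

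$$S=\Big\lfloor\frac{\log_2(1/\epsilon)}{28}\Big\rfloor,\qquad M=\Big\lfloor\frac{\nu S}8\Big\rfloor,\qquad\rho=\frac{64^{-S}}{(\nu S)^2}.$$

For small $\epsilon_0$ we have $S\ge16$, so $M$ has the stated order.

*The function on $\mathbb R^\nu$.* For $0\le s<S$, choose uniform sign vectors $\sigma_s\in\{\pm1\}^\nu$ and offsets $o_{s,0},\dots,o_{s,\nu}$ uniform on $[1/2,3/4]$, all independently. Put

$$z_0=0,\qquad z_{s+1}=z_s-8^{-s}\sigma_s,\qquad\zeta^s=8^s(z-z_s).$$

Let $\varphi(z)$ be the maximum of the *pieces*

$$\varphi_{s,0}(z)=64^{-s}\big(\|\zeta^s\|_\infty-2+o_{s,0}\big),\qquad\varphi_{s,i}(z)=64^{-s}\big(\sigma_{s,i}\zeta^s_i+o_{s,i}\big),$$

where $0\le s<S$ and $1\le i\le\nu$. We call $s$ the scale of the piece. Every piece is convex and $1$-Lipschitz.

At $z=z_S$ we have $\|\zeta^s\|_\infty\le8/7$ and $\sigma_{s,i}\zeta_i^s\le-6/7$. Hence $\varphi(z_S)<0$.

Pieces of scale $s$ are at most $64^{-s}(\|\zeta^s\|_\infty+1)$. This bound decreases with $s$, because $\zeta^{s+1}=8(\zeta^s+\sigma_s)$. Writing $r=\|\zeta^s\|_\infty$, we see that all pieces of scale greater than $s$ are at most

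$$64^{-s}\,\frac{8r+9}{64}<64^{-s}\max\Big\{\frac12,\ r-\frac32\Big\}. \tag{12}$$

*A stronger oracle.* Let a *call* at $z$ return the formulas of all pieces whose value at $z$ is at least $\varphi(z)-4\rho$. This determines $\varphi$ on the ball of radius $2\rho$ about $z$. We claim that, for any procedure making at most $M$ calls,

$$\Pr\big(\varphi\ge32\cdot64^{-S}\text{ at every point called}\big)\ge\tfrac{11}{16}. \tag{13}$$

By conditioning on its random choices, we may assume that the procedure is deterministic.

Say that a *tie* occurs if a piece is returned for the first time without being the unique maximal piece. Fix a piece. Until it is returned, the run coincides with the run in which that piece is deleted. (Extend the procedure arbitrarily to answers on which it is undefined.) The latter run is independent of the offset of the piece.

A tie involving this piece at a given call therefore requires its value to fall in an interval of length $4\rho$ that is determined independently of its offset. That value is conditionally uniform on an interval of length at least $16\cdot64^{-S}$. There are at most $2\nu S$ pieces, so

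$$\Pr(\text{some tie})\le2\nu S\cdot M\cdot\frac{4\rho}{16\cdot64^{-S}}\le\frac1{16}.$$

In the absence of ties, each answer can be reconstructed from the earlier answers and any one maximal piece. Consider the modified run in which only a maximal piece is supplied, and the procedure receives this reconstruction. It coincides with the true run unless a tie occurs.

In the modified run, condition on the offsets and expose the signs gradually. At a call $z$, take the first scale $s$ with unexposed signs, so that $\zeta^s$ is known. Among these signs, expose the one for which $|\zeta_i^s|+o_{s,i}$ is largest. Stop if $\sigma_{s,i}\zeta_i^s\ge0$, and otherwise repeat.

When this process stops, $\varphi_{s,i}(z)$ is at least as large as every unexposed piece of scale $s$. By (12), all later pieces are smaller than $\max\{\varphi_{s,i}(z),\varphi_{s,0}(z)\}$. A maximal piece can thus be supplied using only exposed signs, and

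$$\varphi(z)\ge\tfrac12\,64^{-s}\ge32\cdot64^{-S}.$$

Each exposure stops the process with conditional probability at least $1/2$. The expected number of exposures in $M$ calls is therefore at most $2M$. By Markov's inequality, all $\nu S$ signs are exposed with probability at most $1/4$. Together with the bound on ties, this proves (13).

*The function on $\mathbb R^N$.* Let the columns of $Q$ be an orthonormal basis of $E$. Set

$$z(y)=2\sqrt\nu\,Q^\top y,\qquad\eta=\frac{\rho}{64N^6},\qquad U=\frac{4N^{3/2}}{\eta},$$

and define

$$f(y)=\frac1U\max\Big\{\varphi(z(y)),\ \frac{4N}{\eta}\operatorname{dist}(y,E)\Big\}.$$

On $Y$ we have $\varphi(z(y))\le\|z(y)\|_\infty+1\le3N$, and so $0\le f\le1$. The function vanishes at $Qz_S/(2\sqrt\nu)\in Y$. Since $S^2\le4^S$ and $2^{14S}\le\epsilon^{-1/2}$,

$$\epsilon U\le256N^{10}\,2^{14S}\epsilon\cdot64^{-S}\le256\sqrt{\epsilon_0}\cdot64^{-S}<31\cdot64^{-S}. \tag{14}$$

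Call an evaluated point *near* if $\operatorname{dist}(y,E)<\eta$. Around any other evaluated point, $f$ equals the distance term and exceeds $\epsilon$. Such an evaluation reveals nothing about $\varphi$.

Call the first near point an *anchor*. A later near point is an anchor if its image under $z(\cdot)$ is farther than $\rho$ from that of the previous anchor. The algorithm can be simulated with one call per anchor.

By (13), with probability at least $11/16$ we have $\varphi\ge31\cdot64^{-S}$ within distance $\rho$ of the images of the first $M$ anchors. On this event, (14) shows that reaching $f\le\epsilon$ requires at least $M+1$ anchors.

Finally, the difference of consecutive anchors is $v+v'$, where $v\in E$, $\|v\|>\rho/(2\sqrt\nu)$, and $\|v'\|<2\eta$. If this difference vanished in $k$ coordinates, Proposition 4.1 would give $\|v\|\le32N^5\eta=\rho/(2N)$, a contradiction. □

**Proof of Theorem 1.1(b):** Choose $k$ with $k\gamma_k=\Gamma$, and draw $f$ from Proposition 4.2. Every $\epsilon$-solution satisfies $f\le\epsilon$. The subsequence in that proposition therefore exists with probability at least $1/2-5/16=3/16$. By (2), the evaluations leading from one of its points to the next cost at least $\gamma_k$ in total. The expected cost, averaged over $f$, is at least $3M\gamma_k/16$. □

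Charging one unit for every move gives $\Gamma=N$. Charging one unit only for moves that change $x$ gives $\Gamma=n$. These two choices prove all the lower bounds in the table except the bound of order $nm\ln(1/\epsilon)$, to which we now turn.

We say that an algorithm *eliminates $u$* if, whenever it changes $x$ or stops, it has evaluated at its current $x$ a point satisfying

$$f(x,u)-\min_{u'\in[-1,1]^m}f(x,u')\le\epsilon\,(\max_Yf-\min_Yf).$$

It may use everything learned earlier, so warm starts and stored cuts are allowed.

**Theorem 4.1** *Let $\epsilon\le\epsilon_0^2N^{-40}$. A deterministic algorithm that eliminates $u$ and finds an $\epsilon$-solution on every convex problem (1) makes $\Omega(nm\ln(1/\epsilon))$ evaluations on some such problem.*

**Proof:** Apply Proposition 4.2 in dimension $m$, with $k=m$ and accuracy $\sqrt\epsilon$. It gives $M=\Theta(m\ln(1/\epsilon))$ with the following property. For any deterministic procedure there is a convex $\chi$, with minimum zero and maximum at most one on $[-1,1]^m$, that exceeds $\sqrt\epsilon$ at the first $M$ evaluations.

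Put $B=nM$ and $\eta=1/(16B)$. We construct

$$f(x,u)=\max_{1\le i\le n}\{\sigma_ix_i-o_i+\eta\chi_i(u)\}$$

one piece at a time, running the algorithm until it stops or has made $B$ evaluations.

Suppose it arrives at its $t$-th distinct value of $x$ while some piece is still unassigned. Let $\mu$ be the maximum of $\sigma_ix_i-o_i$ over the assigned pieces, or $-\infty$ if there are none. Let $i$ be an unassigned index with largest $|x_i|$. Every piece assigned at a later stage will have offset at least $4\eta(t+1)$. There are two cases.

1. $|x_i|-4\eta t\ge\mu+2\eta$. Assign piece $i$, with $o_i=4\eta t$ and with $\sigma_i=\pm1$ chosen so that $\sigma_ix_i=|x_i|$. At this $x$, the piece strictly exceeds all earlier and later ones, for every $u\in[-1,1]^m$. Until it changes $x$ or stops, the algorithm is therefore a deterministic procedure applied to $\chi_i$. Choose $\chi_i$ to be hard for that procedure.

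2. $|x_i|-4\eta t<\mu+2\eta$. Assign nothing. At this $x$, all later pieces are strictly below $\mu$, so the pieces already assigned determine the answers.

At the end, give any remaining pieces $\sigma_i=1$, $o_i=4\eta(B+1)$, and $\chi_i=0$. All answers are consistent with the resulting convex function. On $Y$ it satisfies $-3/2\le f\le1$, and its minimum is at most $-1$, as is seen at $x=-\sigma$.

Suppose the algorithm stopped after fewer than $B$ evaluations. If some piece was unassigned when it stopped, the two cases show that

$$f\ge-4\eta B-2\eta\ge-\tfrac38$$

at every evaluated point. None of these points is an $\epsilon$-solution, which is impossible. So the first case occurred $n$ times.

On each of these visits, elimination required a point with

$$\chi_i(u)\le3\epsilon/\eta=48B\epsilon\le\sqrt\epsilon .$$

The last inequality holds for small $\epsilon_0$, because $B=O(N^2\ln(1/\epsilon))$ and $N^2\le\epsilon^{-1/20}$. Each visit therefore took more than $M$ evaluations. The total exceeds $nM=B$, a contradiction. □

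## 5 Applications

**One simulation.** Suppose that a convex objective has the form $f(x,u)=h(q(x),x,u)$, where a simulation computes $q(x)$ and its Jacobian. When the chain rule applies, a change in $u$ alone yields a new value and a full subgradient from these stored quantities.

This is the computational structure exploited in [3]. The slack and minimax variables considered there can be updated explicitly. Our results concern the case in which the cheap variables are coupled, and minimizing over them is itself a black-box problem.

Let an evaluation cost $A\ge1$ if $x$ changes, and one if only $u$ changes. Then

$$\Gamma=\max\{nA,\ n+m\}.$$

For $\epsilon\le\epsilon_0N^{-20}$, the algorithm of Corollary 3.1 is optimal within a factor $O(\log N)$, for every $A$ and without knowing $A$.

For example, take $m=n^2$, $A=n$, and $\epsilon\le\epsilon_0^2N^{-40}$. The two-step algorithm costs $O(n^2\log N\ln(1/\epsilon))$. Changing $x$ at every evaluation costs $\Omega(n^3\ln(1/\epsilon))$ in the worst case, and so does deterministic elimination. Second steps thus improve on both alternatives by a polynomial factor.

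**A chain of simulations.** Suppose stage $j$ has $n_j$ variables of its own, and restarting the computation from that stage costs $A_j$, with $A_1\ge A_2\ge\cdots$. Then

$$\Gamma=\max_j\,(n_1+\dots+n_j)A_j .$$

Here $\gamma_k$ is the cost of changing variables $k,\dots,N$. By (11), the algorithm of Corollary 3.2 attains the bound of Theorem 1.1(a) knowing only the order of the variables. Its overhead is $O(\log^4N)$ for any number of stages.

**Incremental simulation.** Suppose each variable affects a known set of components, and a move costs the total work of recomputing the affected components. This cost satisfies (2), so Theorem 1.1 applies however the sets overlap.

In the additive case $C(I)=\sum_{i\in I}A_i$, with $A_1\ge\dots\ge A_N$, we get

$$\Gamma=\max_k\,k\sum_{i\ge k}A_i .$$

In particular, for $\epsilon\le\epsilon_0N^{-20}$, every algorithm needs $\Omega(N^2\ln(1/\epsilon))$ individual coordinate changes in the worst case. This matches the classical methods that move all coordinates at every step.

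**Constraints.** Suppose each evaluation also returns values and subgradients of convex constraints, and that the feasible part $Z$ of $Y$ contains a ball of known radius $r$. At infeasible points, let $g_t$ be a subgradient of a violated constraint. Replace $\epsilon$ by $\epsilon r$ in Step 4, and return the best feasible evaluated point.

The set $(1-\epsilon)y_*+\epsilon Z$, where $y_*$ is a constrained minimizer, contains a ball of radius $\epsilon r$. The proof of Theorem 3.1 therefore applies. It yields a feasible point with error at most $\epsilon(\max_Zf-\min_Zf)$, and all the upper bounds hold with $\ln(1/(\epsilon r))$ in place of $\ln(1/\epsilon)$.

## 6 Concluding remarks

For convex minimization over a box at polynomially small accuracy, a single quantity $\Gamma$ determines the benefit of cheap reevaluations, up to a factor $O(\log^4N)$. With two classes of variables, a two-step algorithm is nearly optimal in both counts at once. Neither changing all the variables at every step nor deterministic elimination has this property.

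We do not know whether the logarithmic factors are necessary, even for two blocks, and our lower bounds do not cover moderate accuracies. The upper bounds rely on convexity and on full subgradients at cheap evaluations. We have not bounded the arithmetic needed to solve (3) or to find the sets $H_k$ for a general cost, and we report no numerical experiments. An implementation based on approximate solutions of (3) is a natural next step.
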